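# THE SAMPLE COMPLEXITY OF OFFLINE REINFORCEMENT LEARNING WITH RELAXED UNCERTAINTY SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-free robust reinforcement learning (RL) often replaces the worst case over an uncertainty set by a closed-form penalty. The penalty is exact for a relaxed set, in which transition probabilities may be negative, and the resulting Bellman operator is not monotone. This relaxed problem is the target of the double-pessimism method of Zhang et al. (2025). We determine how much data is needed to learn it. For the $l_\alpha$-norm and $\chi^2$ penalties, in both finite and infinite horizons, we prove upper and lower bounds that match up to a logarithmic factor. With the $\chi^2$ penalty of radius $R$, the discounted problem needs $\tilde\Theta\big((1-\gamma)^{-2}(1-\gamma\sqrt{1+R})^{-1}\epsilon^{-2}\big)$ samples per state-action pair, and the finite-horizon problem needs $\tilde\Theta\big((1+R)^H\min\{H,1/R\}^3\epsilon^{-2}\big)$ per pair and step. The $l_\alpha$ penalty also has an exponential cost in $H$, and its discounted rate has a pole of order three instead of one. Under single-policy coverage, we show that the relaxed $\chi^2$ problem is statistically learnable but NP-hard to learn, already at horizon five and arbitrarily small radius.

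## 1 INTRODUCTION

An offline learner faces two sources of uncertainty: its dataset is finite, and the deployment environment may differ from the one that produced the data. Zhang et al. (2025) handle both by subtracting two penalties in a Q-learning update. One is a count-based bonus. The other is a *model-mismatch penalty* $\kappa(V)$, which turns the nominal expectation of $V$ into a lower bound on its worst-case expectation.

Their construction of $\kappa$ drops the requirement that perturbed transition probabilities be nonnegative. When this enlarges the uncertainty set, their target becomes the optimal policy for the relaxed set (see their Remark 3 and Appendix C.2). This case is common. An $l_\alpha$ ball of any positive radius is enlarged as soon as the nominal transition vector has a zero entry.

The relaxation makes each backup cheap, and its values are valid lower bounds on robust performance. However, raising the value of a successor can now lower the value of the current state. Monotonicity underlies both the sharp statistical analysis of tabular RL and the use of pessimism under partial coverage. We therefore ask:

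*What does it cost to learn the relaxed problem that a model-mismatch penalty defines?*

Our contributions are as follows.

- **Minimax Rates for Finite Horizons.** We determine the sample complexity for both penalties, including the exact exponential rate and its polynomial prefactor. It is polynomial in $H$ exactly when the normalized radius is $O(\log H/H)$. In particular, the radius-free guarantee of Zhang et al. (2025) cannot extend to relaxed values for any algorithm.
- **Minimax Rates up to the Contraction Threshold.** In the discounted setting, we obtain matching bounds throughout the contractive range, with no burn-in cost. If $1-\Delta$ is the contraction factor, the rate diverges as $\Delta^{-3}$ for $l_\alpha$ and as $\Delta^{-1}$ for $\chi^2$. Each is smaller by a factor $\Delta$ than the bound obtained from contraction alone.
- **A Computational Barrier under Partial Coverage.** For the $\chi^2$ penalty and a fixed horizon, single-policy coverage gives polynomial sample complexity. Yet no polynomial-time learner succeeds unless NP = RP, although the target takes one backward pass to compute when the model is known.

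## 2 PRELIMINARIES

### 2.1 Finite-Horizon and Infinite-Horizon MDPs

We consider Markov decision processes (MDPs) with $S$ states, at most $A$ actions per state, known rewards $r\in[0,1]$, an unknown nominal kernel $P$, and an initial distribution $\rho$.

In the finite-horizon setting, $H\ge3$ and $\gamma=1$. The model may depend on the step, which we suppress in the notation. We index values by the number $j$ of *remaining* steps. In the infinite-horizon setting, the model is stationary and $\gamma\in[1/2,1)$. Policies are deterministic and Markov, and they are stationary in the infinite-horizon setting.

We write $\mathrm{sp}(f)=\max f-\min f$. For a distribution $q$, the mean, standard deviation and $L^2$ norm of $f$ are $qf$, $\mathrm{sd}_q(f)$ and $\|f\|_{2,q}$. The letters $c,C$ denote positive universal constants that may change between occurrences.

### 2.2 Model-Mismatch Penalties

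The worst-case expectation over the relaxed uncertainty set is

$$\sigma_{s,a}(V)=P_{s,a}V-\kappa_{s,a}(V).$$

We study the two closed forms in Lemmas 1 and 5 of Zhang et al. (2025).

**The $l_\alpha$ model.** Let $\alpha\in[1,\infty]$ have Hölder conjugate $\beta$, and let $R_{s,a}$ be the known radii. Then

$$\kappa_{s,a}(V)=\nu_{s,a}N(V),\qquad \nu_{s,a}=\tfrac12S^{1/\beta}R_{s,a},\qquad N(V)=2S^{-1/\beta}\min_{u\in\mathbb R}\|V-u\mathbf 1\|_\beta .$$

The seminorm $N$ satisfies $N\le\mathrm{sp}$. The model with parameter $\nu$ consists of all instances with $\nu_{s,a}\in[0,\nu]$.

**The $\chi^2$ model.** For a common radius $R\ge0$,

$$\kappa_{s,a}(V)=\sqrt R\,\mathrm{sd}_{P_{s,a}}(V).$$

In this model we set $\lambda=\sqrt{1+R}$ and $\nu=(\lambda-1)/2$.

## 3 FORMULATION: LEARNING THE RELAXED PROBLEM

### 3.1 Relaxed Values

The relaxed Bellman recursion is

$$V_{j+1}(s)=\max_a\{r(s,a)+\gamma\sigma_{s,a}(V_j)\}.\tag{1}$$

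For finite horizons, $V_0=0$ and $V^\star=V_H$. For infinite horizons, $V^\star$ is the fixed point of (1). We write $\pi^\star$ for a greedy policy. The relaxed value $V^\pi$ of a policy is defined by using its action in place of the maximum. These are the equations used in the proofs of Zhang et al. (2025).

For infinite horizons we assume that the *contraction margin*

$$\Delta=\begin{cases}1-\gamma(1+\nu)&(l_\alpha),\\ 1-\gamma\sqrt{1+R}&(\chi^2)\end{cases}$$

is positive. Define intervals $I_j$ of length $B_j$ by

$$B_j=\sum_{i<j}(1+\nu)^i,\qquad I_j=[j-B_j,\ j]\qquad\text{(finite horizon)},$$

$$B_j\equiv B=\frac1{1-\gamma(1+\nu)},\qquad I_j\equiv\Big[\frac1{1-\gamma}-B,\ \frac1{1-\gamma}\Big]\qquad\text{(infinite horizon)}.$$

In both settings, $0\in I_j\subseteq I_{j+1}$. We use the following elementary facts.

**Lemma 1.** *For every nominal kernel:*

1. *If $V$ takes values in $I_j$, then $r(s,a)+\gamma\sigma_{s,a}(V)\in I_{j+1}$.*
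2. *In the $\chi^2$ model, $|\sigma_{s,a}(V)-\sigma_{s,a}(W)|\le\lambda\|V-W\|_{2,P_{s,a}}$.*
3. *If $\Delta>0$, the discounted values $V^\star$ and $V^\pi$ exist and are unique, and their recursions converge from every starting vector.*

**Remark 1.** The relaxed backup is at most the exact robust backup, which is monotone. Hence $V^\pi$ is at most the exact robust value of $\pi$. An accurate estimate of $V^\pi$ is therefore a certificate of robustness.

### 3.2 Data and Objective

Except in Section 7, the dataset contains $n$ independent transitions from each state-action pair, and from each step when the horizon is finite. The goal is a policy $\hat\pi$ with

$$V^\star(\rho)-V^{\hat\pi}(\rho)\le\epsilon.\tag{2}$$

We put $\iota=\log(2SAHn/\delta)$, omitting $H$ in the infinite-horizon setting.

Without monotonicity, $\pi^\star$ need not maximize $V^\pi(\rho)$. It does so in the hard instances for Theorems 2 and 3, so those lower bounds hold for either benchmark.

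## 4 ENVELOPE PRINCIPLE

The upper bounds in Theorems 2 and 3 are attained by the empirical version of (1).

> **Algorithm 1** Empirical relaxed value iteration.
>
> **Input:** the dataset, rewards and radii.
>
> 1. Let $\hat P_{s,a}$ be the empirical distribution of the observed successors of $(s,a)$.
> 2. Solve (1) with $\hat P$ in place of $P$, including inside the $\chi^2$ penalty.
>
> **Output:** the solution $\hat V$ and a greedy policy $\hat\pi$.

There is no need to store $\hat P$. Each backup takes one pass over the data, accumulating $V(s')$ and $V(s')^2$ for every pair.

To control errors without monotonicity, we use a tolerance that depends on the value itself. For an interval $I=[L,U]$ of length $D$, define

$$\phi_I(x)=\frac{(U-x)(x-L)}{D},\qquad x\in I.$$

This function is 1-Lipschitz, is at most the distance to either endpoint, and increases when $I$ is enlarged. For $V$ with values in $I$,

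$$q\,\phi_I(V)=\phi_I(qV)-\mathrm{sd}_q(V)^2/D.\tag{3}$$

An *envelope* around $\hat V$ is a pair of bounds

$$\hat V-t\phi_I(\hat V)-e^-\ \le\ W\ \le\ \hat V+t\phi_I(\hat V)+e^+,\qquad t\in(0,1],\quad e^\pm\ge0.\tag{4}$$

The negative term in (3) absorbs sampling noise. This is a one-step form of the total-variance argument of Azar et al. (2013).

Both sides of (4) are nondecreasing functions of $\hat V$. Thus an envelope around the empirical action values passes to the state values, whether we maximize over actions or select $\hat\pi$. Only the penalty then requires a model-specific argument.

## 5 SAMPLE COMPLEXITY FOR FINITE-HORIZON MDPS

**Theorem 2.** *Assume $\nu\le1$ in the $l_\alpha$ model and $R\le1$ in the $\chi^2$ model. Let*

$$\Lambda=\begin{cases}HB_H^2=H\left(\dfrac{(1+\nu)^H-1}{\nu}\right)^2&(l_\alpha),\\[3mm](1+R)^H\min\{H,1/R\}^3&(\chi^2).\end{cases}$$

*(a) If $\epsilon\in(0,1]$ and $n\ge C\iota\Lambda/\epsilon^2$, then with probability at least $1-\delta$, Algorithm 1 satisfies*

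$$\|\hat V-V^\star\|_\infty\le\epsilon/2,\qquad\|\hat V-V^{\hat\pi}\|_\infty\le\epsilon/2.\tag{5}$$

*(b) If $\epsilon\le c$ and $n\le c\Lambda/\epsilon^2$, every learner violates (2) with probability at least $1/3$ on some instance with two actions. The instance may have any even number of states in the $l_\alpha$ model, and has seven states in the $\chi^2$ model.*

Both rates have the non-robust order $H^3/\epsilon^2$ when $\nu=O(1/H)$. Beyond this scale they grow exponentially in $\nu H$.

**Remark 2.** The exponential factor does not depend on values becoming large or negative. All values in our $\chi^2$ instance lie in $[0,H]$. For $l_\alpha$, Appendix C.2 also gives a lower bound of $c(1+\nu)^{2H}/\epsilon^2$ with all values in $[0,2]$. Clipping therefore does not remove it.

The $l_\alpha$ instances do use unequal radii. With equal radii, the penalty shifts all action values equally and leaves the nominal greedy policy unchanged.

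**Remark 3.** Theorem 2 of Zhang et al. (2025) gives a sample size of $\tilde O(H^6SC^\star/\epsilon^2)$ for a possibly relaxed $l_\alpha$ set, where $C^\star$ is their robust concentrability coefficient. This cannot hold for all radii if both values in the guarantee are relaxed values.

To see this, take our $l_\alpha$ instance with $S=2$, a uniform initial state and a uniform behavior policy. Every pair has probability at least $1/8$ at every step, so $C^\star\le8$. Since $K$ episodes can be simulated from $K$ samples per pair and step, $\Omega(HB_H^2/\epsilon^2)$ episodes are necessary. Defining $C^\star$ over signed kernels only raises it to $O((1+\nu)^H)$, which is still insufficient. This argument does not concern the case where the relaxed and original sets coincide.

## 6 SAMPLE COMPLEXITY FOR INFINITE-HORIZON MDPS

**Theorem 3.** *Assume $\Delta>0$, and let*

$$\Lambda=\begin{cases}\dfrac1{\big(1-\gamma(1+\nu)\big)^3}&(l_\alpha),\\[4mm]\dfrac1{(1-\gamma)^2\big(1-\gamma\sqrt{1+R}\big)}&(\chi^2).\end{cases}$$

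*(a) If $\epsilon\in(0,1]$ and $n\ge C\iota\Lambda/\epsilon^2$, Algorithm 1 satisfies (5) with probability at least $1-\delta$.*

*(b) If $\epsilon\le c$ and $n\le c\Lambda/\epsilon^2$, every learner violates (2) with probability at least $1/3$ on some instance with two actions. The instance may have any even number of states in the $l_\alpha$ model, and has $O(1/(1-\gamma))$ states in the $\chi^2$ model.*

At radius zero, both rates reduce to the classical $(1-\gamma)^{-3}\epsilon^{-2}$. The $l_\alpha$ penalty replaces all three horizon factors by $1/\Delta$, while the $\chi^2$ penalty replaces only one.

The latter may be unexpected. A backup error can be amplified by $1/\Delta$, which suggests that $\Delta^{-2}$ samples are needed. The intuition for the improvement comes from the identity

$$qV-\sqrt R\,\mathrm{sd}_q(V)=\sup_{\eta\in\mathbb R}\{\eta-\lambda\|\eta-V\|_{2,q}\}.\tag{6}$$

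A backup amplifies sup-norm errors by nearly $\lambda$ only if $|\eta-V|$ is nearly constant under $q$. In that case $\|\eta-V\|_{2,q}$ is easy to estimate. The transitions that amplify errors most thus contribute the least noise. Lemma 6 makes this precise.

## 7 LEARNING UNDER PARTIAL COVERAGE

We now let the data consist of $K$ independent episodes from a behavior policy $\mu$. Write $d^\pi_j$ for the nominal occupancy distribution with $j$ steps remaining, and set

$$C_0=\max_{j,s,a}\frac{d_j^{\pi^\star}(s,a)}{d_j^\mu(s,a)},\qquad 0/0:=0.$$

This is at most the coefficient $C^\star$ of Zhang et al. (2025).

**Theorem 4.** *Consider the finite-horizon $\chi^2$ model with $R\in(0,1]$.*

*(a) Some learner achieves (2) with probability at least $1-\delta$ whenever*

$$K\ge \frac{C\,S^2C_0(1+R)^H\min\{H,1/R\}^4}{\epsilon^2}\log^2\frac{2SAHK}\delta.$$

*(b) Fix any such $R$ for which $\sqrt{1+R}$ is rational. There are constants $\epsilon_R>0$ and $A_R$ with the following property. Unless NP = RP, no randomized learner using $\mathrm{poly}(S)$ time and episodes achieves (2) with $\epsilon=\epsilon_R$ and probability $2/3$ on all instances with $H=5$, $A\le A_R$ and $C_0\le2$.*

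The hard instances also have $C^\star\le\mathrm{poly}(S)$. The difficulty comes from an interaction between the two kinds of pessimism. Lowering the estimated value of an unexplored state can raise the relaxed value of an action that leads to it. Unobserved transitions can therefore determine $\pi^\star$ at well-observed states, and can encode the solution of a hard problem there.

## 8 RELATED WORK

### 8.1 Comparison with Prior Results

Table 1 compares the discounted rates.

| Reference | Uncertainty set | Rate, multiplied by $\epsilon^2$ | Type |
|---|---|---|---|
| Azar et al. (2013); Li et al. (2020) | none | $(1-\gamma)^{-3}$ | minimax |
| Shi et al. (2023) | exact total variation | $(1-\gamma)^{-2}\max\{1-\gamma,R\}^{-1}$ | minimax |
| Shi et al. (2023) | exact $\chi^2$ | $(1+R)(1-\gamma)^{-4}$ | upper bound |
| Zhang et al. (2025) | $l_\alpha$ | $(1-\gamma)^{-5}$ | upper bound; proof uses monotonicity |
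| Theorem 3 | relaxed $l_\alpha$ | $(1-\gamma(1+\nu))^{-3}$ | minimax |
| Theorem 3 | relaxed $\chi^2$ | $(1-\gamma)^{-2}(1-\gamma\sqrt{1+R})^{-1}$ | minimax |

*Table 1: Samples per pair, up to logarithms. The entry for Zhang et al. is their total sample size divided by $SC^\star$.*

At fixed $\gamma$, the rates for the exact sets remain bounded at the radii where the relaxed rates diverge. The relaxed problem can thus be harder to learn than the problem it approximates by an arbitrarily large factor. To our knowledge, Theorems 2 and 3 are the first minimax results for these non-monotone equations.

### 8.2 Other Related Works

**Relaxation and regularization.** Roy et al. (2017) dropped simplex constraints to obtain model-free robust algorithms. Derman et al. (2021) and Kumar et al. (2023) developed the connection with value regularization, and the $l_\alpha$ formula is due to the latter. These works obtain convergence under small-radius conditions, and Derman et al. also impose a condition that ensures monotonicity. Clavier et al. (2024) point out that relaxed operators may fail to contract, and study the exact sets instead. Clavier et al. (2022) use a standard-deviation penalty on returns as a proxy for $\chi^2$ robustness.

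**Recent statistical theory.** Recent results cover ordinary MDPs (Zurek & Chen, 2026), model-free learning with exact total-variation sets (Jiao & Li, 2026), KL sets (Wang et al., 2026), and optimized certainty equivalents (Mortensen & Talebi, 2026). All of these Bellman operators are monotone.

**Techniques.** We adapt the leave-one-out argument of Agarwal et al. (2020). Restoring monotonicity by putting a floor under a variance term follows Zhang, Ji & Du (2021). Identity (6) is the unconstrained form of the usual $\chi^2$ dual (Duchi & Namkoong, 2021). Mannor & Tsitsiklis (2011) prove NP-hardness of mean-variance planning in a known MDP. In Theorem 4, solving the Bellman equation is easy and the hardness arises from missing coverage.

## 9 CONCLUSION

We determined the minimax sample complexity of the relaxed $l_\alpha$ and $\chi^2$ problems. The relaxation has no statistical cost when its normalized radius is a small multiple of the inverse horizon. At larger radii the cost is exponential for finite horizons, and it diverges at the contraction threshold for infinite horizons. For the $\chi^2$ penalty, partial coverage adds a computational barrier.

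Our lower bounds concern relaxed values. They do not imply that a learned policy has poor exact robust value. We also do not claim that the polynomial factors in Theorem 4(a) are optimal.

## A BASIC PROPERTIES OF THE PENALTIES

**Two-point transitions.** In the $\chi^2$ model, suppose an action leads to $y$ with probability $p$ and to $x$ otherwise. If $V(y)\ge V(x)$, then

$$\sigma(V)=V(x)-f(p)\big(V(y)-V(x)\big),\qquad f(p)=\sqrt{Rp(1-p)}-p.\tag{7}$$

Write $p=\sin^2(\omega/2)$, and call $\omega\in[0,\pi]$ the *angle* of $p$. With $\omega_0=\arccos(1/\lambda)$,

$$1+2f(p)=\cos\omega+\sqrt R\sin\omega=\lambda\cos(\omega-\omega_0).\tag{8}$$

Thus $f$ has maximum $\nu$, attained at $p_0=(1-1/\lambda)/2$.

**Proof of (6).** Cauchy–Schwarz gives $(\eta-qV)+\sqrt R\,\mathrm{sd}_q(V)\le\lambda\|\eta-V\|_{2,q}$. For $R>0$, equality holds at $\eta=qV+\mathrm{sd}_q(V)/\sqrt R$. For $R=0$, let $\eta\to\infty$. ∎

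**Proof of Lemma 1.** In both models,

$$\min V-\nu\,\mathrm{sp}(V)\le\sigma(V)\le\max V.$$

For $l_\alpha$ this follows from $N\le\mathrm{sp}$. For $\chi^2$, rescale $V$ to $[0,1]$. If its mean is $p$, its variance is at most $p(1-p)$, so $\sigma(V)\ge-f(p)\ge-\nu$. Part 1 follows because $B_{j+1}=1+\gamma(1+\nu)B_j$.

For part 2, put $u=V-W$ and use $|Pu|+\sqrt R\,\mathrm{sd}_P(u)\le\lambda\|u\|_{2,P}$. This also proves part 3 for $\chi^2$, by sup-norm contraction.

For $l_\alpha$, the differences between the action values at $V$ and at $W$ lie in an interval of length $\gamma(1+\nu)\mathrm{sp}(u)$. The Bellman operator $T$ is therefore a span contraction. Since $T(V+x\mathbf1)=TV+\gamma x\mathbf1$, it has a unique fixed point. Convergence follows from $\|TV-TW\|_\infty\le\gamma\|u\|_\infty+\gamma\nu\,\mathrm{sp}(u)$. The same arguments apply to a fixed policy. ∎

## B ANALYSIS OF THE UPPER BOUNDS

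### B.1 Notation

We treat both horizons together. Let $\hat V_j$ and $\hat Q_j$ be the empirical state and action values. In the discounted setting, they equal the empirical fixed point for every $j$.

Set $W_1=\hat V_1$. Obtain $W_{j+1}$ from $W_j$ by the *true* relaxed backup, either always maximizing or always following $\hat\pi$. Denote its action values by $Q_{j+1}$. Then $W_H$, or $\lim_jW_j$ in the discounted setting, is $V^\star$ or $V^{\hat\pi}$ respectively. It therefore suffices to bound $\|W_j-\hat V_j\|_\infty$.

Let $\zeta=C\sqrt{\iota/n}$, which is at most 1 under our sample-size conditions. Fix a pair and omit its subscript. Call a function $g$ *$M$-stable* if

$$|Pg-\hat Pg|\le\zeta\min\{\mathrm{sd}_P(g),\mathrm{sd}_{\hat P}(g)\}+\zeta^2M,\qquad|\mathrm{sd}_P(g)-\mathrm{sd}_{\hat P}(g)|\le\zeta M.$$

In the $\chi^2$ model we will choose deterministic numbers $t>0$ and $e_j$ with $48tB_j\le e_j\le B_j$. Writing $I_j=[L,U]$ and $D=B_j$, define

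$$w=e_j+t\phi_{I_j}(\hat V_j),\qquad F_\eta^+=|\eta-\hat V_j|+w,\qquad F_\eta^-=\max\{|\eta-\hat V_j|,w\}$$

for $\eta\in[L-2D,U+7D]$. Then $w\le2D$ and $e_j\le F^\pm_\eta\le10D$.

### B.2 Lemmas for Theorems 2 and 3

**Lemma 5.** *With probability at least $1-\delta$, the following holds for all pairs and all $j\ge1$. The vector $\hat V_j$ is $B_j$-stable. In the $\chi^2$ model, every $(F^\pm_\eta)^2$ is also $100B_j^2$-stable.*

*Proof.* Fix $g$ with $\mathrm{sp}(g)\le M$. Bernstein's inequality and Theorem 10 of Maurer & Pontil (2009) give, each with probability at least $1-2\exp(-\ell)$,

$$|Pg-\hat Pg|\le\mathrm{sd}_P(g)\sqrt{\frac{2\ell}n}+\frac{2M\ell}{3n},\qquad\left|\sqrt{\frac n{n-1}}\,\mathrm{sd}_{\hat P}(g)-\mathrm{sd}_P(g)\right|\le M\sqrt{\frac{2\ell}{n-1}}.$$

With $\ell=C\iota$, these imply stability. Stability survives a sup-norm perturbation of size $M/n$, after multiplying $\zeta$ by a constant.

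The functions $(F_\eta^\pm)^2$ are $60B_j$-Lipschitz in $(\hat V_j,\eta)$. For finite horizons, $\hat V_j$ is independent of the samples used in the next backup. A union bound over a grid of mesh $B_j/n$ for $\eta$ proves the claim.

For the discounted $\chi^2$ model, fix a state $s$. For $u\in I_j$, let $V^u$ be the empirical fixed point with coordinate $s$ pinned to $u$. It takes values in $I_j$ and does not depend on the samples at $s$. By contraction it is 1-Lipschitz in $u$. Since $\hat V=V^{\hat V(s)}$, it suffices to add a grid for $u$.

For the discounted $l_\alpha$ model, also replace $N(V)$ in the operator by a fixed $k\in[0,B]$. The result is an ordinary $\gamma$-contraction that preserves $I_j$. Its fixed point is 1-Lipschitz in $(u,k)$, because $\gamma\nu\le1-\gamma$. It equals $\hat V$ at $(u,k)=(\hat V(s),N(\hat V))$.

In every case the union bound involves $O(n^2)$ functions per pair and step. ∎

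We work on this event from now on.

**Lemma 6.** *Consider the $\chi^2$ model under the assumptions of Theorem 2 or 3. Write $D=B_j$ and $e=e_j$. If $|W_j-\hat V_j|\le e+t\phi_{I_j}(\hat V_j)$, then*

$$|Q_{j+1}-\hat Q_{j+1}|\le e'+t\phi_{I_{j+1}}(\hat Q_{j+1}),$$

*where*

$$e'=\max\left\{\gamma\lambda e+\frac{C\zeta^2D^2}{e},\ \ \gamma(1+\nu)e+\frac{C\zeta^2D}t\right\}+3t(1+RD).\tag{9}$$

*Proof.* In both settings, $\lambda\le2$, $R\le6\nu$ and $(1-\gamma)D\le2$. Fix a pair and write $V=\hat V_j$, $W=W_j$ and $\phi=\phi_{I_j}$. Set

$$v=\max\{\mathrm{sd}_P(V),\mathrm{sd}_{\hat P}(V)\},\qquad X=\frac{tv^2}{16D}.$$

The condition $48tD\le e$ gives $t^2v^2/e\le X/3$.

**Step 1: the mean of the envelope.** For $q\in\{P,\hat P\}$, stability gives $\mathrm{sd}_q(V)^2\ge v^2/2-\zeta^2D^2$ and

$$\phi(qV)\le\phi(\hat PV)+\zeta v+\zeta^2D\le\phi(\hat PV)+\frac{v^2}{4D}+2\zeta^2D.$$

By (3) and the Lipschitz property of $\phi$,

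$$qw\le\bar w:=e+t\phi(\hat PV)-4X+3t\zeta^2D,\qquad\mathrm{sd}_q(w)\le tv.$$

**Step 2: splitting the backup.** For $Y$ with values in $[L-2D,U+2D]$, define

$$\sigma_q^{(1)}(Y)=qY-\sqrt R\max\{\mathrm{sd}_q(Y),5\sqrt RD\},$$

$$\sigma_q^{(2)}(Y)=\max_{\eta\in[L-2D,\,U+7D]}\{\eta-\lambda\|\eta-Y\|_{2,q}\}.$$

Both are at most $qY-\sqrt R\,\mathrm{sd}_q(Y)$. The first equals it if $\mathrm{sd}_q(Y)\ge5\sqrt RD$. Otherwise the maximizer in (6) lies in the stated interval, and the second equals it. The backup is thus their maximum, and we may bound the change in each separately.

**Step 3: the first branch.** The partial derivatives of $\sigma_q^{(1)}$ are either $q_i$ or

$$q_i\left(1-\frac{\sqrt R\,(Y_i-qY)}{\mathrm{sd}_q(Y)}\right).$$

The latter occurs only when $\mathrm{sd}_q(Y)\ge5\sqrt RD$, and is then nonnegative. So this branch is monotone on its domain. Comparing $W$ with $V\pm w$ gives

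$$|\sigma^{(1)}_P(W)-\sigma^{(1)}_{\hat P}(V)|\le\bar w+\sqrt R(tv+\zeta D)+\zeta v+\zeta^2D.$$

By the AM–GM inequality,

$$\sqrt R(tv+\zeta D)\le\frac{Re}6+\frac{3(t^2v^2+\zeta^2D^2)}e,\qquad\zeta v\le X+\frac{4\zeta^2D}t.$$

Hence the change in this branch is at most

$$(1+\nu)e+t\phi(\hat PV)-2X+C\zeta^2D/t.\tag{10}$$

**Step 4: the second branch.** We have

$$|\eta-W|\le F^+_\eta,\qquad|\eta-V|=F_\eta^+-w,\qquad|\eta-V|\le F^-_\eta,\qquad|\eta-W|\ge F^-_\eta-w\ge0.$$

It therefore suffices to bound $\|F\|_{2,q'}-\|F-w\|_{2,q}$ from above, where $F=F^\pm_\eta$ and $\{q,q'\}=\{P,\hat P\}$.

Let $y=\mathrm{sd}_q(F)/\|F\|_{2,q}$. Since $\mathrm{sd}_q(F^2)\le20D\,\mathrm{sd}_q(F)$, stability yields

$$\|F\|_{2,q'}-\|F\|_{2,q}\le\frac{(q'-q)F^2}{2\|F\|_{2,q}}\le10\zeta Dy+\frac{50\zeta^2D^2}e.$$

Cauchy–Schwarz and $qw\ge e$ give

$$\|F\|_{2,q}-\|F-w\|_{2,q}\le\frac{q(Fw)}{\|F\|_{2,q}}\le\sqrt{1-y^2}\,qw+y\,\mathrm{sd}_q(w)\le\bar w-\frac{ey^2}2+tvy.$$

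Add the two bounds and maximize over $y$. The result is at most $\bar w+(t^2v^2+150\zeta^2D^2)/e$. After multiplication by $\lambda$, the change in this branch is at most

$$\lambda e+\lambda t\phi(\hat PV)-2X+C\zeta^2D^2/e.\tag{11}$$

**Step 5: recentering the envelope.** We have $|\hat Q_{j+1}-\hat PV|\le3+\sqrt Rv$ and $\phi\le\phi_{I_{j+1}}$. Also $(\lambda-1)\phi\le RD/8$ and $t\sqrt Rv\le2X+2tRD$. Therefore

$$\lambda t\phi(\hat PV)-2X\le t\phi_{I_{j+1}}(\hat Q_{j+1})+3t(1+RD).$$

Insert this in (10) and (11), and multiply by $\gamma\le1$. ∎

### B.3 Proof of Theorems 2(a) and 3(a) for the $\chi^2$ Model

By Section 4 and Lemma 6, the envelope propagates whenever $e_{j+1}\ge e'$. It implies $\|W_j-\hat V_j\|_\infty\le2e_j$.

**Infinite horizon.** Here $1/B=(1-\gamma+\Delta)/2$. Thus $\Delta\le1/B$ and $B\le2/(1-\gamma)$. Also $\nu\le1-\gamma$, so $RB\le12$.

Choose $e_j\equiv e=\epsilon/4$ and $t=\Delta e/78$. Then $48tB\le e\le B$, and the last term of (9) is at most $\Delta e/2$. Hence

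$$e'\le e+\max\left\{-\frac{\Delta e}2+\frac{C\zeta^2B^2}e,\ \ -\frac e{2B}+\frac{C\zeta^2B}{\Delta e}\right\}.$$

Both entries are nonpositive when $\zeta^2\le c\Delta\epsilon^2/B^2$, which follows from the assumed sample size.

**Finite horizon.** Let $m=\min\{H,1/R\}$. Since $\lambda^{-1}\le(1+\nu)/\lambda\le1-R/12$ and $B_j\le j(1+\nu)^j$,

$$\sum_{j<H}\lambda^{-j}\le Cm,\qquad\sum_{j<H}\lambda^{-j}B_j\le Cm^2.\tag{12}$$

Set $t=\zeta\sqrt m$, $e_1=48t$, and

$$e_{j+1}=\lambda e_j+48t+3tRB_j+C\zeta^2B_j/t.$$

By induction, $e_j\ge48tB_j$, and consequently $e_{j+1}\ge e'$. From (12) and $Rm\le1$,

$$e_j\le e_H\le C\lambda^H(tm+\zeta^2m^2/t)\le C\zeta\lambda^Hm^{3/2}\le\epsilon/4.$$

This also verifies $e_j\le B_j$, and proves (5). ∎

### B.4 Proof of Theorems 2(a) and 3(a) for the $l_\alpha$ Model

Put $N_j=N(\hat V_j)$. We use smaller intervals $[L_j,U_j]$ that depend on the data and satisfy

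$$U_{j+1}=1+\gamma U_j,\qquad L_{j+1}=\gamma L_j-\gamma\nu N_j.$$

For finite horizons, start from $[L_1,U_1]=[0,1]$. For infinite horizons, take the constant solution. These intervals contain $\hat V_j$ and $\hat Q_j$, which are values of an ordinary MDP with the penalties included in its rewards. Their lengths satisfy

$$D_{j+1}=1+\gamma D_j+\gamma\nu N_j,\qquad N_j\le D_j\le B_j.$$

Write $\phi_j=\phi_{[L_j,U_j]}$. Suppose that (4) holds at level $j$ with $e^-+e^+=E_j$. Initially $E_1=0$. Equivalently,

$$W_j=\hat V_j+tx+y,$$

where $|x|\le\phi_j(\hat V_j)$ and the entries of $y$ lie in an interval of length $E_j$ containing zero.

**Step 1: the penalty.** Both $\hat V_j+x$ and $\hat V_j-x$ take values in $[L_j,U_j]$. The convex function $u\mapsto N(\hat V_j+ux)$ is therefore at most $D_j$ at $u=\pm1$, and it equals $N_j$ at $u=0$. Its average slope on $[0,t]$ lies between $N_j-D_j$ and $D_j-N_j$. Thus

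$$|N(W_j)-N_j|\le t(D_j-N_j)+E_j.\tag{13}$$

**Step 2: the sampling error.** Let $v=\mathrm{sd}_P(\hat V_j)$. By (3) and stability,

$$\begin{aligned}|tPx+(P-\hat P)\hat V_j|&\le t\phi_j(\hat P\hat V_j)-\frac{tv^2}{D_j}+2\zeta v+2\zeta^2B_j\\&\le t\phi_j(\hat P\hat V_j)+\frac{3\zeta^2B_j}t.\end{aligned}$$

The distances from $\hat Q_{j+1}$ to $L_{j+1}$ and $U_{j+1}$ are at least $\gamma$ times the distances from $\hat P\hat V_j$ to $L_j$ and $U_j$. The function $(u,u')\mapsto uu'/(u+u')$ is increasing and homogeneous. Hence $\gamma\phi_j(\hat P\hat V_j)\le\phi_{j+1}(\hat Q_{j+1})$.

**Step 3: the recursion.** We have

$$Q_{j+1}-\hat Q_{j+1}=\gamma\big[tPx+(P-\hat P)\hat V_j\big]+\gamma Py-\gamma\nu_{s,a}\big(N(W_j)-N_j\big).$$

The last term has the same sign for all pairs. By Steps 1 and 2, the envelope propagates with

$$E_{j+1}=\gamma(1+\nu)E_j+\gamma\nu t(D_j-N_j)+6\zeta^2B_j/t.$$

Let $G_j=E_j+tD_j$, which bounds $\|W_j-\hat V_j\|_\infty$. The terms involving $N_j$ cancel, leaving

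$$G_{j+1}=\gamma(1+\nu)G_j+t+6\zeta^2B_j/t.$$

For finite horizons, $G_1=t$ and $B_j(1+\nu)^{H-1-j}\le B_H$. Thus $G_H\le B_H(t+6H\zeta^2/t)$. Taking $t=\zeta\sqrt H$ gives an error of at most $7\zeta\sqrt HB_H$.

For infinite horizons, $\lim_jG_j=B(t+6B\zeta^2/t)$, where $B=1/\Delta$. Taking $t=\zeta\sqrt B$ gives an error of at most $7\zeta B^{3/2}$.

In both cases, the assumed sample size makes $t\le1$ and the error at most $\epsilon/2$. ∎

## C ANALYSIS OF THE LOWER BOUNDS

### C.1 A Testing Lemma

A *site* is a state, at a given step if the horizon is finite, with two actions that have equal rewards and radii. Both actions lead to the same two outcomes, with different probabilities. An outcome may be a uniform draw from a block of states. Our families consist of all ways of swapping the action labels at the sites. Every other state has one action.

**Lemma 7.** *Suppose that the two angles at each site differ by at most $\vartheta$, and that $n\vartheta^2\le1/50$. Assign positive weights to the sites. For every learner, there is an instance on which, with probability at least $1/3$, the sites where it errs carry at least $1/6$ of the total weight.*

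*Proof.* Two Bernoulli laws with angles $\omega,\omega'$ have Hellinger affinity $\cos((\omega-\omega')/2)$. Swapping one site therefore changes the data distribution in total variation by at most

$$\sqrt{1-\cos^{4n}(\vartheta/2)}\le\sqrt{n\vartheta^2/2}\le1/10.$$

Under independent uniform swaps, the learner errs at each site with probability at least $0.45$. The weighted error fraction $Z\in[0,1]$ then satisfies $\Pr(Z\ge1/6)\ge(0.45-1/6)/(5/6)>1/3$. Some instance attains at least this average. ∎

For probabilities $p$ and $p+\tau\le1/2$, the angles differ by at most $\tau\sqrt{2/p}$. The lemma then applies whenever $n\le p/(100\tau^2)$.

### C.2 Proof of Theorems 2(b) and 3(b) for the $l_\alpha$ Model

Divide the states into two equal blocks.

- Upper states are absorbing, with reward 1 and radius zero.
- Lower states have reward 0 and $\nu_{s,a}=\nu$. Each is a site. Its actions move to a uniform upper state with probability $p$ or $p+\tau$, and otherwise to a uniform lower state.

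We take $\tau\le p$, and let $\rho$ be uniform on the lower block.

For a given policy, let $g_j$ be the upper block's average value minus the lower block's. Hölder's inequality gives $N(V_j)\ge g_j$, with equality if $V_j$ is constant on each block and $g_j\ge0$. Let $Z_j$ be the fraction of lower states that use probability $p$ in the backup from $j$ to $j+1$. Then

$$g_{j+1}\ge1+\gamma(1+\nu-p-\tau+\tau Z_j)g_j.\tag{14}$$

The greedy policy has $Z_j=0$ and attains equality; call its gaps $g_j^\star$. Upper values do not depend on the policy, so the loss in (2) is the increase in the final gap.

**Finite horizon.** Take $p=1/(4H)$. Since $1+\nu-2p\ge(1+\nu)(1-2p)$ and $(1-2p)^H\ge1/2$, we have $g_j^\star\ge B_j/2$. Subtracting the recursions gives

$$g_H-g_H^\star\ge\frac\tau4\sum_{j=1}^{H-1}Z_jB_j(1+\nu)^{H-1-j}\ge\frac{\tau B_H}{8H}\sum_{j=1}^{H-1}jZ_j.$$

The last step uses $\nu\le1$ and the fact that $B_j(1+\nu)^{H-j}$ is the sum of the $j$ largest terms of $B_H$.

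Choose $\tau=C\epsilon/(HB_H)$, which is at most $p$ for $\epsilon\le c$. Lemma 7, with weights $j$, gives a loss above $\epsilon$ whenever $n\le cHB_H^2/\epsilon^2$.

**Infinite horizon.** Take $p=\Delta/4$. By (14), the loss is at least

$$\frac1{\Delta+\gamma(p+\tau-\tau Z)}-\frac1{\Delta+\gamma(p+\tau)}\ge\frac{\tau Z}{8\Delta^2}.$$

Choose $\tau=C\epsilon\Delta^2$. Lemma 7 applies whenever $n\le c/(\Delta^3\epsilon^2)$. ∎

**The bounded instance in Remark 2.** Use two states with the same radii as above, and terminal rewards $1$ and $1/2$. Keep only the site in the backup from $j=1$, with $p=1/4$. Both states are absorbing in all other backups. The upper reward is $(p+\tau)/2$ in the backup containing the site and zero in the others. The lower reward is $\nu/2$ in every backup.

Then $g_j^\star=1/2$ for all $j\ge1$, and the wrong action loses $\frac\tau2(1+\nu)^{H-2}$. Take $\tau=4\epsilon(1+\nu)^{2-H}$. All values lie in $[0,2]$, and Lemma 7 gives the stated bound.

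### C.3 Proof of Theorem 2(b) for the $\chi^2$ Model

Let $m=\min\{H,1/R\}$ and $J=\max\{2,\lfloor m\rfloor-1\}$. Then $J\ge m/2$, $RJ\le2$ and $J+1\le H$. The last $J$ steps create a small loss, which the earlier steps amplify. States not mentioned at a step are absorbing there, with reward zero.

**Step 1: creating the loss.** During the last $J$ steps, a state $x$ has reward 1. It moves to a zero-valued sink with probability $p$ or $p+\tau$, and otherwise stays. Take $p=1/(32J)$ and $\tau\le p$. If the chosen probability is $p_j$, the value of $x$ obeys

$$g_{j+1}=1+(1-\psi(p_j))g_j,\qquad\psi(u)=u+\sqrt{Ru(1-u)}.$$

On $[p,2p]$ we have $\psi\le1/(2J)$ and $1\le\psi'\le5$. Thus the greedy action has probability $p$, and $j/2\le g_j\le j$. Let $Z_j$ indicate an error. The loss $\ell=g_J^\star-g_J$ satisfies

$$\frac\tau4\sum_{j<J}jZ_j\le\ell\le5\tau J^2.\tag{15}$$

Add an absorbing reference state $o$ with reward $g_J^\star/J$ during these steps.

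**Step 2: amplifying the loss.** Add four states $+,-,+',-'$. With $J+1$ steps remaining, $+$ and $+'$ move to $x$, while $-$ and $-'$ move to $o$. Their rewards are 0 if unprimed and $1/2$ if primed.

At each earlier step, both $\pm$ and $\pm'$ move to $\mp'$ with probability $p_0$, and to $\pm$ otherwise. Their rewards are $\nu/2$ and $(1+\nu)/2$, respectively. Hence $V_j(\pm')=V_j(\pm)+1/2$. As long as $|V_j(+)-V_j(-)|\le1/2$, equation (7) gives

$$V_{j+1}(\pm)=(1+\nu)V_j(\pm)-\nu V_j(\mp).$$

This preserves the sum of the two values and multiplies their difference by $\lambda$. Starting from $+$, the final loss is $\frac\ell2(1+\lambda^{H-J-1})$.

Choose $\tau=C\epsilon/(J^2\lambda^{H-J-1})$. For $\epsilon\le c$, we have $\tau\le p$, and (15) keeps the difference below $1/2$ for every policy. Lemma 7 gives a loss above $\epsilon$ whenever

$$n\le cJ^3\lambda^{2(H-J-1)}/\epsilon^2.$$

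Since $\lambda^{2(J+1)}\le\exp(3)$ and $J\ge m/2$, the claim follows. ∎

### C.4 Proof of Theorem 3(b) for the $\chi^2$ Model

**Step 1: the instance.** Let $J=\lceil1/(1-\gamma)\rceil$. The states are $(i,\pm)$ for $0\le i\le J$. Write $i^-=\max\{i-1,0\}$. State $(i,\pm)$ moves to $(J,\mp)$ with probability $p_0$, and to $(i^-,\pm)$ otherwise.

The exception is the initial state $s_0=(0,+)$, which is the only site. Its two switching probabilities have angles

$$\omega_0+\sqrt\Delta+\vartheta\quad\text{(good)},\qquad\omega_0+\sqrt\Delta\quad\text{(bad)},$$

where $0<\vartheta\le\sqrt\Delta$. Both angles are below $\pi$, since $\omega_0\le\pi/3$ and $\Delta\le1/2$. Let $f_g$ and $f_b$ be the corresponding values of $f$. By (8),

$$0\le\nu-f_b\le\Delta/2,\qquad0\le\nu-f_g\le2\Delta,\qquad c\vartheta\sqrt\Delta\le f_b-f_g\le C\vartheta\sqrt\Delta.\tag{16}$$

Set the rewards to

$$r(s_0)=\frac{3+\gamma f_gJ}8,\qquad r(i,\pm)=\frac{3+i-\gamma i^-+\gamma\nu(J-i^-)}8\quad\text{elsewhere}.$$

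They lie in $[0,1]$, because $\nu,\Delta\le1-\gamma$ and $(1-\gamma)J\le3/2$. Substitution in (7) shows that

$$V^\star(i,\pm)=\frac i8+\frac3{8(1-\gamma)},$$

and that the good action is greedy.

**Step 2: the value of the bad action.** We look for this value in the form $V^\star(i,\pm)\mp\ell\,u(i,\pm)$, with $u(s_0)=1$. Put

$$\theta=\gamma(1+\nu),\qquad k=\frac{\gamma\nu}{1-\theta}=\frac{\gamma\nu}{\gamma\nu+\Delta}.$$

Provided the ordering required by (7) is preserved, the equations away from $s_0$ are

$$u(i,\pm)=\theta u(i^-,\pm)+\gamma\nu\,u(J,\mp).$$

They are solved by

$$u(i,-)=\bar u:=\frac{k\theta^J}{1-(1-\theta^J)k^2},\qquad u(i,+)=\theta^i+(1-\theta^i)k\bar u.$$

All these numbers lie in $[0,1]$. Since $\theta^J\ge\gamma^J\ge1/8$,

$$1-\bar u\le\frac{1-k^2}{\theta^J}\le16(1-k),\qquad\text{so}\qquad\gamma\nu(1-\bar u)\le16\Delta.$$

The equation at $s_0$ is $\ell\,\Gamma=\gamma(f_b-f_g)J/8$, where

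$$\Gamma=1-\gamma-\gamma f_b(1+\bar u)=\Delta+\gamma\nu(1-\bar u)+\gamma(\nu-f_b)(1+\bar u)\in[\Delta,18\Delta].$$

Together with (16), this gives

$$\frac{c\vartheta}{(1-\gamma)\sqrt\Delta}\le\ell\le\frac{C\vartheta}{(1-\gamma)\sqrt\Delta}.$$

**Step 3: conclusion.** Choose $\vartheta=C\epsilon(1-\gamma)\sqrt\Delta$, with $C$ large enough that $\ell>\epsilon$. For $\epsilon\le c$, we also have $\vartheta\le\sqrt\Delta$ and $\ell\le1/16$.

Under $V^\star$, the two successors of each state differ in value by at least $1/8$. Their ordering is therefore preserved. By uniqueness, the vector in Step 2 is the value of the bad action, and its loss at $s_0$ is $\ell$. Lemma 7 applies whenever $n\le c/((1-\gamma)^2\Delta\epsilon^2)$. ∎

## D ANALYSIS OF THE PARTIAL-COVERAGE SETTING

### D.1 Proof of Theorem 4(a)

We use the max-min rule over a confidence set of Blanchet et al. (2023). Let $n_j(s,a)$ be the visit counts, and put $\iota=\log(2SAHK/\delta)$. Let $\mathcal C$ consist of the probability kernels $P'$ such that, for every pair and step,

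$$\Big\|\sqrt{P'_{s,a}}-\sqrt{\hat P_{s,a}}\Big\|_2^2\le\frac{CS\iota}{n_j(s,a)\vee1}.$$

Unvisited rows of $\hat P$ are arbitrary distributions. Coordinatewise Bernstein bounds, with a union bound over the possible counts, show that $P\in\mathcal C$ with probability at least $1-\delta/2$. With the same probability, Chernoff's bound gives $d_j^\mu(s,a)/(n_j(s,a)\vee1)\le C\iota/K$ everywhere.

The learner maximizes, over policies, the smallest relaxed value at $\rho$ among nominal kernels in $\mathcal C$. On the two events above, its loss is at most the largest error in the value of $\pi^\star$ over $P'\in\mathcal C$.

Let $u_j$ be this error vector with $j$ steps remaining. We have $\mathrm{sd}_q(V)=\min_x\|(V-x)\sqrt q\|_2$. Hence replacing $q$ by $q'$ changes a relaxed expectation by at most $2\,\mathrm{sp}(V)\|\sqrt q-\sqrt{q'}\|_2$. For $a=\pi^\star(s)$, Lemma 1 gives

$$|u_{j+1}(s)|\le CB_j\sqrt{\frac{S\iota}{n_{j+1}(s,a)\vee1}}+\lambda\|u_j\|_{2,P_{s,a}}.$$

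Taking $L^2$ norms under the nominal occupancy of $\pi^\star$,

$$\|u_{j+1}\|_{2,d_{j+1}^{\pi^\star}}\le CB_jS\iota\sqrt{C_0/K}+\lambda\|u_j\|_{2,d_j^{\pi^\star}}.$$

By (12), the loss is at most $C\lambda^H\min\{H,1/R\}^2S\iota\sqrt{C_0/K}$. ∎

### D.2 Proof of Theorem 4(b)

Approximating Max-Cut with any fixed ratio above $16/17$ is NP-hard (Håstad, 2001). Given a graph, let $\mathrm{cut}(b)$ be the fraction of edges cut by a binary labeling $b$, and let $b^\star$ be a maximizer. Fix a positive rational $\xi\le\nu\sqrt R/1000$ and an integer $k$ with $\lambda^3\sqrt{6/k}\le\xi^2$. Set $\epsilon_R=\xi^2$ and $A_R=k+1$.

**Step 1: the instance.** There is a sink $z$ of value zero. Unspecified rewards are zero. In chronological order, the five steps are as follows.

1. With probability $p_0$, the initial state moves to a uniformly chosen edge state. Otherwise, with conditional probability $\nu/(1+\nu)$, it moves to a relay state $y_i$, where $i$ is a random endpoint of a uniform edge. With the remaining probability it moves to $z$.
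2. The state of edge $\{i,i'\}$ has reward 1 and moves uniformly to $x_i$ or $x_{i'}$. The relay $y_i$ moves to $x_i$.
3. At $x_i$, action 0 moves to $z$. Action 1 has reward $\nu/2+\xi$, and moves to $v_i$ with probability $p_0$ and to $z$ otherwise.
4. At $v_i$, a default action moves to a terminal state of reward $1/2$. There are also $k$ hidden actions, which move to a terminal state of reward $1/2-1/k$. If $b_i^\star=0$, one uniformly chosen hidden action instead moves to a terminal state of reward 1.
5. The terminal reward is collected.

The behavior policy is uniform at each $x_i$ and always takes the default action at $v_i$. The data distribution thus depends on neither $b^\star$ nor the hidden choices. It can be simulated from the graph in polynomial time.

By (7), action 1 at $x_i$ has optimal action value $\xi$ if $b_i^\star=1$, and $\xi-\nu/2<0$ otherwise. Hence $\pi^\star(x_i)=b_i^\star$, and $\pi^\star$ never takes a hidden action at a state it reaches. This gives $C_0\le2$. Every kernel in the $\chi^2$ ball satisfies $|P'(s')|\le P(s')+\sqrt{RP(s')}$, so $C^\star\le\mathrm{poly}(S)$ as well.

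**Step 2: values encode cuts.** Let $\pi_b$ choose $b_i$ at $x_i$ and the default action at every $v_i$. Its value at $x_i$ and at $y_i$ is $\xi b_i$. Its value at edge $\{i,i'\}$ is

$$1+\frac\xi2(b_i+b_{i'})-\frac{\xi\sqrt R}2|b_i-b_{i'}|.$$

The values at the second step are thus within $\xi$ of the indicator of the edge states. Expand the initial backup around this indicator, whose standard deviation is $\sqrt R/(2\lambda)$. The backup there equals $-\nu$. Its gradient gives total weight $-\nu$ to the edge states and $1+\nu$ to the others, in proportion to the nominal probabilities within each group. The relays therefore have total weight $\nu$, and the terms linear in $b$ cancel.

For a Hilbert norm,

$$0\le\|x+y\|-\|x\|-\frac{\langle x,y\rangle}{\|x\|}\le\frac{\|y\|^2}{2\|x\|}.$$

Applying this to the centered value vectors bounds the remainder:

$$-\lambda\xi^2\le V^{\pi_b}(\rho)+\nu-\frac{\nu\xi\sqrt R}2\,\mathrm{cut}(b)\le0.\tag{17}$$

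Also $V^\star(\rho)=V^{\pi_{b^\star}}(\rho)$.

**Step 3: decoding.** Run the learner on the simulated data and set $b_i=\hat\pi(x_i)$. The policies $\hat\pi$ and $\pi_b$ differ only at the states $v_i$.

The output is independent of the hidden choices. Given the output, the expected squared difference between the two policies' values at any $v_i$ is at most $1/(4k)+1/k^2\le1/k$. Apply Markov's inequality under the occupancy of $\hat\pi$ at the fourth step, and then Lemma 1(2) three times. With probability at least $5/6$,

$$|V^{\hat\pi}(\rho)-V^{\pi_b}(\rho)|\le\lambda^3\sqrt{6/k}\le\xi^2.$$

With probability at least $1/2$, this event and (2) both hold. Then (17) gives

$$\mathrm{cut}(b^\star)-\mathrm{cut}(b)\le\frac{8\xi}{\nu\sqrt R}\le0.008.$$

Since $\mathrm{cut}(b^\star)\ge1/2$, the approximation ratio is at least $0.984>16/17$. Repeating the procedure and keeping the best cut gives a randomized polynomial-time algorithm for an NP-hard problem. Hence NP ⊆ BPP, which implies NP = RP. ∎
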